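# What the First Snapshot Measures: Leverage Scores of Zero-filled Hankel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-snapshot direction of arrival (DOA) estimation selects its second array from leverage scores computed on the zero-filled Hankel matrix of the first snapshot. We ask what these estimated scores converge to when $m$ of $n$ elements are active at random. For $m\to\infty$ and $m=o(n)$, including the critical order $m\asymp\log n$, we find the exact level below which a singular direction of the signal is lost. Each lost direction is replaced by a spurious one whose energy profile is governed by an explicit extremal problem. Once $m\gtrsim\log n$, this profile is bell-shaped. For two nearly collocated sources, we obtain the sharp number of elements needed for a consistent estimate. Below that number, the estimated and the true scores deviate from uniform in opposite directions along almost the whole array.

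**Index Terms:** Direction of arrival, Hankel matrix completion, leverage scores, sparse random matrices, phase transition.

## 1. Introduction

A single snapshot of a uniform linear array (ULA) gives a low-rank Hankel matrix when the sources are few. The EMaC method [1] uses this fact to interpolate a sparse array by matrix completion.

For unstructured matrices, sampling in proportion to the leverage scores is analyzed in [2], which also proposes estimating the scores from a first batch of samples. Bokaei, Razavikia, Amini and Rini [3] carry this idea over to arrays. They fill the missing entries of a first snapshot with zeros, compute scores from the SVD of the resulting Hankel matrix, and use them to select the second array. Their guarantee concerns the true scores, whereas their algorithm uses the estimated ones. To our knowledge, the behavior of the estimate has not been studied.

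The zero-filled matrix also initializes non-convex methods. It is known to approximate the scaled signal matrix in spectral norm once $m$ exceeds a signal-dependent multiple of $\log n$ [4]. Such bounds do not locate the threshold, and they say nothing about the singular vectors below it.

Sharper results exist for dense noise. The norm of a random Toeplitz matrix has order $\sqrt{n\log n}$ [5]. Sen and Virág [6] identified the constant through an extremal problem of Garsia, Rodemich and Rumsey [7], and conjectured that its maximizer describes the top eigenvector. Rectangular matrices are treated in [8]. The theorem in [6] needs a bounded normalized moment of order above two, which fails for sparse arrays. In fact, its Gaussian constant no longer applies when $m\asymp\log n$. This range matters: in the experiments of [3], $m/\log n$ lies between 1.5 and 7.

In this paper, we determine the threshold and describe the estimated scores on both sides of it, for every limit of $m/\log n$ in $[0,\infty]$. Large sidelobes of the random array act as false sources. A Hankel matrix repeats the central elements most often, so the dominant sidelobes are those whose phases align best near the center. Their singular vectors are therefore tapered, while the true scores of collocated sources peak at the ends.

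The proofs use a circulant embedding and a reduction to frequency blocks, as in [6]. Our sidelobe estimate connects the Salem–Zygmund–Halász regime [9, 10] with a law of Erdős–Rényi type [11]. Its lower bound combines a second moment with concentration, as in [12].

**Notations:** For $n=2N-1$ and $\mathbf x\in\mathbb C^n$, $\mathscr H(\mathbf x)=[x_{i+l}]_{i,l=0}^{N-1}$. Its $k$-th antidiagonal has length $w_k=\min(k+1,n-k)$. We write $\|\cdot\|$ for the spectral or Euclidean norm, $*$ for convolution, and $I_0,I_1$ for the modified Bessel functions. Limits are taken as $n\to\infty$, $o_P$ refers to convergence in probability, and "w.h.p." means with probability tending to one. Constants $c,C>0$ do not depend on $n$.

## 2. System Model

The ULA receives a fixed number $r$ of sources,
$$y_k=\sum_{\ell=1}^r b_\ell\,\mathrm e^{-\mathrm j2\pi\tau_\ell k},\qquad 0\le k<n .$$
The amplitudes are nonzero, the $\tau_\ell$ are distinct modulo 1, and both may depend on $n$. In the first snapshot, element $k$ is active if $\delta_k=1$, where the $\delta_k$ are independent Bernoulli($p$) variables. The zero-filled snapshot is $\mathcal P_\Omega(\mathbf y)=(\delta_ky_k)_k$, and $m=np$. We make two assumptions.

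**(A1)** $p\to0$, $m\to\infty$, and $m/\log n\to\beta\in[0,\infty]$.

**(A2)** $|y_k|\le C$, and there is a random variable $Y\ge0$ with $\mathbb EY>0$ such that, for every continuous $\varphi$,
$$\frac1N\sum_k\varphi(k/N,|y_k|)\to\int_0^2\mathbb E\,\varphi(t,Y)\,dt .$$

Assumption (A2) says that the received magnitude has the same distribution in all parts of the aperture. By Weyl's equidistribution theorem, it holds for every fixed scene. It still holds if sources are split into clusters of width $o(1/n)$ with bounded amplitudes, since this changes $y_k$ by $o(1)$.

## 3. The Score Estimate

Hankel matrices are complex symmetric, so we take their SVDs in symmetric (Takagi) form, with decreasing singular values:
$$\mathscr H(\mathbf y)=\sum_{l=1}^r\sigma_l\mathbf u_l\mathbf u_l^{\rm T},\qquad \mathscr H(\mathcal P_\Omega(\mathbf y))=\sum_{l=1}^N\tilde\sigma_l\tilde{\mathbf u}_l\tilde{\mathbf u}_l^{\rm T}.$$

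**Definition 1.** Let $\mathbf A_k=\mathscr H(\mathbf e_k)/\sqrt{w_k}$, where $\mathbf e_k$ is a canonical basis vector. Set
$$\mu_k^{(q)}=\frac nr\sum_{l\le q}\|\mathbf u_l^{\rm H}\mathbf A_k\|^2,\qquad \mu_k=\mu_k^{(r)},\qquad \tilde\mu_k=\frac nr\sum_{l\le r}\|\tilde{\mathbf u}_l^{\rm H}\mathbf A_k\|^2 .$$

Here $\mu_k$ is the score of [3], and $\tilde\mu_k$ is its estimate, with the SVD truncated at the true number of sources. Note that $\|\mathbf u^{\rm H}\mathbf A_k\|^2$ is the average of $|u_i|^2$ over the first or the last $w_k$ coordinates. Flat singular vectors therefore give scores that tend to 2.

The limit is described by a norm on functions on $[0,2]$, with the following parameters.

| Regime | $\Lambda(x)$ | $\alpha$ | Scale $\kappa$ |
|---|---|---|---|
| $0\le\beta<\infty$ | $\mathbb E\log I_0(xY)$ | $2/\beta$ | $pN$ |
| $\beta=\infty$ | $x^2\,\mathbb EY^2/4$ | $1$ | $\sqrt{pN\log n}$ |

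**Definition 2.** For $\beta>0$, let
$$\mathcal N(F)=\inf_{s>0}\frac1s\Big(\alpha+\int_0^2\Lambda(s|F(t)|)\,dt\Big),\tag{1}$$
and for $\beta=0$ let $\mathcal N(F)=\mathbb EY\int|F|$. Define
$$\rho=\rho(\beta)=\sup\{\mathcal N(f*f):\ f\in L^2[0,1],\ \|f\|_2=1\}.\tag{2}$$
Let $\mathcal M$ be the set of nonnegative maximizers. Let $\Phi_-(t)$ and $\Phi_+(t)$ be the minimum and the maximum of $t^{-1}\int_0^tf^2$ over $f\in\mathcal M$.

For $\beta=\infty$, we have $\mathcal N(F)=(\mathbb EY^2)^{1/2}\|F\|_2$. Hence $\rho=c_*(\mathbb EY^2)^{1/2}$, where $c_*=0.8288\ldots$ is the constant of [6, 7].

## 4. Limit of the Estimated Scores

The first theorem shows that $\rho\kappa$ is the exact threshold and identifies what replaces the directions below it.

**Theorem 1.** *Assume (A1) and (A2). Suppose that, for fixed $q\in\{0,\dots,r\}$ and $\gamma>0$,*
$$p\sigma_l\ge(1+\gamma)\rho\kappa\quad(l\le q),\qquad p\sigma_l\le(1-\gamma)\rho\kappa\quad(q<l\le r).$$

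*(a) For $l\le q$, $\tilde\sigma_l=p\sigma_l+o_P(\kappa)$. The projections onto the spans of $\tilde{\mathbf u}_1,\dots,\tilde{\mathbf u}_q$ and of $\mathbf u_1,\dots,\mathbf u_q$ differ by $o_P(1)$.*

*(b) For each fixed $l>q$, $\tilde\sigma_l=\rho\kappa+o_P(\kappa)$, and $\tilde{\mathbf u}_l$ is asymptotically orthogonal to $\mathbf u_1,\dots,\mathbf u_r$.*

*(c) If $w_k/N\to t\in(0,1]$, then*
$$\frac{2(r-q)}r\,\Phi_-(t)-o_P(1)\ \le\ \tilde\mu_k-\mu_k^{(q)}\ \le\ \frac{2(r-q)}r\,\Phi_+(t)+o_P(1).$$

The value $t=1$ is the center of the array, and $t<1/2$ is its outer half. The second theorem gives the shape of the spurious term.

**Theorem 2.** *The set $\mathcal M$ is nonempty and compact in $L^2$. Moreover:*

*(a) If $\beta=0$, then $\rho=\mathbb EY$ and $\Phi_\pm\equiv1$.*

*(b) If $0<\beta\le\infty$, every $f\in\mathcal M$ is symmetric about $1/2$, nondecreasing on $[0,1/2]$, and nonconstant. Consequently,*
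$$\Phi_+(t)<1\quad(0<t<\tfrac12),\qquad \Phi_-(t)>1\quad(\tfrac12<t<1).$$

*(c) If $\beta=\infty$, the maximizer is unique. Thus $\Phi_-=\Phi_+$ is a single curve that does not depend on the scene.*

*(d) On $[0,\infty)$, $\rho(\beta)$ is continuous and decreases strictly from $\mathbb EY$ to $0$.*

The proofs are given in the Appendix. Bounding the norm by row sums gives $\sigma_1\le N(\mathbb EY+o(1))$. Hence $q=0$ whenever Theorem 1 applies with $\beta=0$, and the estimated scores are then flat regardless of the DOAs.

## 5. Two Scenarios

**(i) Separated sources.** Fix the scene. Then $|b_\ell|\le\mathbb EY$, so a unique $\beta_\ell\in[0,\infty)$ satisfies $\rho(\beta_\ell)=|b_\ell|$.

**Corollary 1.** *Let $m/\log n\to\beta\in(0,\infty)$, with $\beta\ne\beta_\ell$ for all $\ell$, and let $w_k/N\to t\in(0,1)\setminus\{\frac12\}$. Then $\tilde\mu_k-\mu_k\to0$ in probability if and only if $\beta>\max_\ell\beta_\ell$.*

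*Proof.* The steering vectors are flat and asymptotically orthogonal. Hence the $\sigma_l/N$ tend to the $|b_\ell|$, $q=\#\{\ell:\beta_\ell<\beta\}$, and $\mu_k^{(q)}\to2q/r$, while $\mu_k\to2$. Apply Theorems 1(c) and 2(b). ∎

Since $\log I_0(x)\le x^2/4$, we have $\beta_\ell\le2c_*^2\sum_l|b_l|^2/|b_\ell|^2$. For equal powers, $m=1.38\,r\log n$ elements therefore suffice.

**(ii) A nearly collocated pair.** Let $r=2$, $b_1=b_2=1$ and $\Delta=|\tau_1-\tau_2|$, with $N\Delta\to0$. Put
$$m_*=\frac{288\,c_*^2\log n}{(\pi N\Delta)^4}\approx\frac{2.03\,\log n}{(N\Delta)^4}.$$

**Corollary 2.** *Assume (A1) with $\beta>0$, fix $\gamma>0$, and let $w_k/N\to t\in(0,1)\setminus\{\frac12\}$. Then*
$$\mu_k\to2+2(1-t)(1-2t).$$
*If $m\ge(1+\gamma)m_*$, then $\tilde\mu_k-\mu_k\to0$ in probability. If $m\le(1-\gamma)m_*$, then w.h.p. $\tilde\mu_k-2$ is bounded away from zero and has the sign opposite to that of $\mu_k-2$.*

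*Proof.* Here $Y=2$, $\sigma_1\sim2N$, and $\mathbf u_1$ is asymptotically flat, so $\mu_k^{(1)}\to1$. After demodulation, the signal space tends to the polynomials of degree at most one in $x=i/N$. This gives
$$\mu_k\to t^{-1}\int_0^t\big(1+3(2x-1)^2\big)dx,$$
which is the stated limit.

The product $\sigma_1\sigma_2$ is the Gram determinant of the two steering vectors, so $\sigma_1\sigma_2\sim N^2(\pi N\Delta)^2/3$. If $\beta<\infty$, then $q=1$, because $\rho<2$ and $\sigma_2=o(N)$. If $\beta=\infty$, then $p\sigma_1/\kappa\to\infty$ and $(p\sigma_2/(\rho\kappa))^2\sim m/m_*$. Thus $q=2$ above $m_*$ and $q=1$ below it. In the latter case, $\tilde\mu_k-2$ lies between $\Phi_-(t)-1$ and $\Phi_+(t)-1$ up to $o_P(1)$, and Theorem 2(b) applies. ∎

## 6. Conclusion

We found the exact threshold at which the first snapshot reveals a signal direction, and described the scores it produces otherwise. For a collocated pair below the threshold, the true scores favor the outer half of the aperture and the estimated scores favor the inner half. This does not show that the two-snapshot method fails. It shows that, in this regime, any gain cannot be credited to approximating the true scores.

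The results are asymptotic and noiseless. They do not cover the $o(n)$ outermost elements, or separations of exact order $1/n$, for which (A2) generally fails. Whether the maximizer in (2) is unique for $0<\beta<\infty$ remains open.

## Appendix

### A. Proof of Theorem 2

Replacing $f$ by $|f|$ does not decrease the objective in (2), so we may take $f\ge0$. If $\beta=0$, the objective is $\mathbb EY(\int f)^2$, and every maximizing sequence converges to $1$ in $L^2$. This proves (a). Now let $\beta>0$.

**Duality.** The function $\Lambda$ is even, with $0<\Lambda''\le C$. Let $\Lambda^*$ be its convex conjugate. Then
$$J(x)=x\Lambda'(x)-\Lambda(x)=\Lambda^*(\Lambda'(x))$$
increases from $0$ to $\infty$ on $[0,\infty)$, since $xI_1(x)/I_0(x)-\log I_0(x)\sim\frac12\log x$. For bounded $F\ne0$, put
$$\Gamma(s)=\int\Lambda(s|F|),\qquad D(s)=s\Gamma'(s)-\Gamma(s)=\int J(s|F|).$$
The infimum in (1) is attained at the unique $s_F$ with $D(s_F)=\alpha$, and
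$$\mathcal N(F)=\Gamma'(s_F)=\int h_F|F|,\qquad h_F=\Lambda'(s_F|F|).\tag{3}$$

The set $\mathcal B=\{h\ge0:\int_0^2\Lambda^*(h)\le\alpha\}$ contains $h_F$ and is bounded in $L^2$. The bound on $\Lambda''$ gives $\Lambda^*(h)+\Lambda(x)-hx\ge c(h-\Lambda'(x))^2$. Taking $x=s_F|F|$ and integrating,
$$\int h|F|\le\mathcal N(F)-\frac c{s_F}\|h-h_F\|_2^2\qquad(h\in\mathcal B).\tag{4}$$
So $\mathcal N(F)=\max_{h\in\mathcal B}\int h|F|$ is a norm, and $\mathcal N(F)\le C\|F\|_2$.

Let $T_h$ be the compact symmetric operator on $L^2[0,1]$ with kernel $h(x+z)$. For $h\in\mathcal B$, we have $\|T_h\|\le\rho$. Hence
$$T_hf=\rho f\qquad\text{for } f\in\mathcal M,\ h=h_{f*f}.\tag{5}$$

**Compactness.** Let $f_\nu\ge0$ be a maximizing sequence with weak limit $f$. Since $\mathcal N(f_\nu*f_\nu)\le C\int f_\nu$, we have $f\ne0$. Put $g_\nu=f_\nu-f$, $h_\nu=h_{f_\nu*f_\nu}$ and $h=h_{f*f}$. The functions $f*g_\nu$ tend to zero pointwise and boundedly. By (4),
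$$\rho+o(1)=\int h_\nu(f*f)+\int h_\nu(g_\nu*g_\nu)\le\rho\|f\|_2^2-c\|h_\nu-h\|_2^2+\rho\|g_\nu\|_2^2 .$$
Since $\|f\|_2^2+\|g_\nu\|_2^2\to1$, we get $h_\nu\to h$ in $L^2$. Compactness of $T_h$ then makes the second integral vanish in the limit, so $\|f\|_2=1$. Thus every nonnegative maximizing sequence has a subsequence converging strongly to a point of $\mathcal M$.

**Part (b).** We use Riesz's rearrangement inequality and its equality case [13, Theorem 1], which in one dimension reads as follows. Suppose that the measures of $A,B,E\subset\mathbb R$ satisfy the strict triangle inequalities, and that $\int_E1_A*1_B$ equals its value for centered intervals of the same measures. Then, up to null sets, the three sets are intervals, and the center of $E$ is the sum of the other two centers.

Let $f\in\mathcal M$ and $h=h_{f*f}$. Let $f^\sharp$ and $h^\sharp$ be their symmetric decreasing rearrangements about $1/2$ and $1$. Since $h^\sharp\in\mathcal B$,
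$$\rho=\int h(f*f)\le\int h^\sharp(f^\sharp*f^\sharp)\le\rho .$$
Hence $f^\sharp\in\mathcal M$, and (4) gives $h^\sharp=h_{f^\sharp*f^\sharp}$. By Cauchy–Schwarz, the continuous function $f^\sharp*f^\sharp$ attains its maximum only at $1$. So the sets $\{h>z\}$ have arbitrarily small positive measure.

By the layer-cake formula, equality holds in Riesz's inequality for $\{f>a\}$, $\{f>a'\}$, $\{h>z\}$ at almost all positive levels. By right continuity, it holds at all of them. Take $a'=a$ and $z$ close to $\max h$. The equality case shows that the non-null sets $\{f>a\}$ are intervals with a common center. Thus $f$ is a translate of $f^\sharp$.

If $\{f^\sharp>0\}$ has radius $d$, then (5) makes $f^\sharp$ positive at all points of $[0,1]$ within distance less than $3d$ of $1/2$. This forces $d=1/2$, so $f=f^\sharp$.

If $f\equiv1$, then $h$ is symmetric and strictly increasing on $[0,1]$. This gives $T_hf(0)<T_hf(1/2)$, contradicting (5). Therefore $\int_0^tf^2-t$ is convex on $[0,\frac12]$, vanishes at both endpoints, and is negative between them. Symmetry and compactness of $\mathcal M$ finish (b).

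**Part (c).** Shift the interval to $I=[-\frac12,\frac12]$ and put $\lambda=c_*^2$. Testing $f=1$ gives $\lambda\ge2/3$. Suppose that $f\ne g$ lie in $\mathcal M$. Both are even, and (5) reads $f*f*f=\lambda f$ on $I$, and likewise for $g$.

Write $f+g=\sqrt a\,u$ and $f-g=\sqrt b\,v$, where $u,v$ are orthonormal and $a+b=4$. Set
$$S=\|u*u\|_2^2,\qquad X=\|u*v\|_2^2,\qquad R=\|v*v\|_2^2\in[0,\lambda].$$
Add and subtract the equations for $f$ and $g$, and test against $u$ and $v$. This gives
$$4\lambda=aS+3bX=bR+3aX .$$
It follows that
$$0\le X-\frac\lambda3\le\frac{\lambda b}{3a},\qquad S+X=\frac{4\lambda}3+\Big(1-\frac{3b}a\Big)\Big(X-\frac\lambda3\Big).$$
Young's inequality gives $(\int f)^2,(\int g)^2\ge\lambda\ge2/3$. Hence $\langle f,g\rangle\ge1/3$ and $b/a\le1/2$. Therefore $S+X\ge5\lambda/4\ge5/6$.

On the other hand, for even $\varphi\in L^2(I)$ we have $(u*\varphi)(x)=\langle\varphi,K_x\rangle$, where $K_x(z)=\frac12(u(x-z)+u(x+z))$. Bessel's inequality gives
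$$S+X\le\int_{\mathbb R}\|K_x\|_{L^2(I)}^2\,dx=\frac12+\frac14\Big(\int u\Big)^2\le\frac34,$$
a contradiction.

**Part (d).** Raising $\alpha$ to $\alpha'$ increases (1) strictly, by a factor of at most $\alpha'/\alpha$. Since (2) is attained, $\rho$ is strictly decreasing and continuous on $(0,\infty)$. The bound $\Lambda(x)\le Cx^2$ gives $\rho\le C/\sqrt\beta$. By (3), $\rho\le\mathbb EY$. As $\beta\to0$, we have $s_{1*1}\to\infty$, so $\mathcal N(1*1)\to\mathbb EY$. ∎

### B. The largest sidelobe

Let $\xi_k=(\delta_k-p)y_k$, and let $\Theta=\{\pi a/N:0\le a<2N\}$, viewed modulo $2\pi$.

**Lemma 1.** *Let $F$ be continuous on $[0,2]$, and put $X_\theta=\operatorname{Re}\sum_k\xi_kF(k/N)\mathrm e^{\mathrm jk\theta}$. For deterministic $\Theta'\subset\Theta$ with $|\Theta'|\ge cN$,*
$$\max_{\theta\in\Theta'}X_\theta=\kappa\,\mathcal N(F)+o_P(\kappa).$$

*Proof.* Assume $F\ne0$. Put $\omega=\kappa/(pN)$ and $L=\omega\kappa$. Then $L\to\infty$ and $(\log n)/L\to\alpha$. Also $\omega=1$ if $\beta<\infty$, and $\omega\to0$ otherwise. Fix $s,\epsilon>0$, and define $\Gamma$ and $D$ as in Appendix A.

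*Step 1: averaging over phases.* Let $R_k$ be functions on the $d$-torus, $d\in\{1,2\}$, whose derivatives up to order three are bounded uniformly in $k$ and $n$. Let $\bar R_k$ be their means. We claim that
$$\Big|\frac1N\sum_k\big(R_k(k\boldsymbol\theta)-\bar R_k\big)\Big|\le\frac\epsilon4\tag{6}$$
for all but $O(N^{d-1})$ points $\boldsymbol\theta\in\Theta^d$.

The Fourier coefficients of $R_k$ are $O(|\mathbf l|^{-3})$, so it suffices to treat finitely many modes $\mathbf l\ne0$. For bounded $z_k$, Parseval's identity gives
$$\sum_{\vartheta\in\Theta}\Big|N^{-1}\sum_kz_k\mathrm e^{\mathrm jk\vartheta}\Big|^2=O(1).$$
Thus a mode exceeds a fixed tolerance for only $O(1)$ values of $\vartheta=\mathbf l\cdot\boldsymbol\theta$. Each such value has $O(N^{d-1})$ preimages, which proves the claim.

*Step 2: exponential moments.* Put
$$a_k=y_kF(k/N),\qquad x_k(\psi)=s\omega\operatorname{Re}(a_k\mathrm e^{\mathrm j\psi}),\qquad c_k=\log I_0(s\omega|a_k|).$$
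Define
$$G=\sum_k\delta_kc_k,\qquad W_\theta=\exp(s\omega X_\theta-G).$$
We have $x_k=O(\omega)$ and $c_k=O(\omega^2)$. By independence, with $x_k=x_k(k\theta)$,
$$\log\mathbb EW_\theta=\sum_k\Big[\log\big(1+p(\mathrm e^{x_k-c_k}-1)\big)-px_k\Big]=\frac LN\sum_k\frac{\mathrm e^{x_k-c_k}-1-x_k}{\omega^2}+O(pL).$$
As functions of $\psi$, the last summands have uniformly bounded derivatives. They have mean zero by the choice of $c_k$. The same holds for $W_\theta W_{\theta'}$, with $x_k(\psi)+x_k(\psi')$ and $2c_k$ in place of $x_k$ and $c_k$. By (6), for large $n$,
$$|\log\mathbb EW_\theta|\le\epsilon L,\qquad\log\mathbb EW_\theta W_{\theta'}\le\epsilon L,\tag{7}$$
except for $O(1)$ frequencies and $O(N)$ pairs, respectively.

*Step 3: upper bound.* By (A2) and Chebyshev's inequality, $G/L\to\Gamma(s)$ in probability. By (7) and a union bound, w.h.p. $\log W_\theta\le\log(2N)+2\epsilon L$ at every non-exceptional frequency. For $\beta>0$, this gives
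$$X_\theta/\kappa\le(\alpha+\Gamma(s)+3\epsilon)/s,$$
and we take $s=s_F$. For $\beta=0$, use instead
$$X_\theta\le\sum_k\delta_k|a_k|-p\operatorname{Re}\sum_ka_k\mathrm e^{\mathrm jk\theta}.$$
The first sum is $\kappa\mathcal N(F)+o_P(\kappa)$, and (6) bounds the second. In both cases the $O(1)$ exceptional frequencies contribute $o_P(\kappa)$, since $\mathbb EX_\theta^2=O(\kappa^2/L)$.

*Step 4: second moment.* Choose $s$ with $D=D(s)<\alpha$, and let
$$E_\theta=\big\{|X_\theta/\kappa-\Gamma'(s)|\le\epsilon,\ \ |G/L-\Gamma(s)|\le\epsilon\big\}.$$
On $E_\theta$, we have $|\log W_\theta-LD|\le(s+1)\epsilon L$.

Under the law with density $W_\theta/\mathbb EW_\theta$, the $\delta_k$ are independent with means $p\,\mathrm e^{x_k-c_k}+O(p^2\omega)$. Up to $o(1)$, the means of $X_\theta/\kappa$ and $G/L$ under this law are
$$\frac1N\sum_k\frac{\mathrm e^{x_k-c_k}-1}\omega\operatorname{Re}(a_k\mathrm e^{\mathrm jk\theta})\qquad\text{and}\qquad\frac1N\sum_k\frac{c_k}{\omega^2}\,\mathrm e^{x_k-c_k}.$$
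The phase averages of the summands are $\omega^{-1}|a_k|(I_1/I_0)(s\omega|a_k|)$ and $c_k/\omega^2$. By (6) and (A2), the two means lie within $\epsilon/2$ of $\Gamma'(s)$ and $\Gamma(s)$, outside $O(1)$ further exceptional frequencies. Both variances are $O(1/L)$. So $E_\theta$ has probability $1-o(1)$ under the tilted law, and (7) yields
$$\mathbb P(E_\theta)=\mathrm e^{-L(D+O(\epsilon))},\qquad\mathbb P(E_\theta\cap E_{\theta'})\le\mathrm e^{-L(2D-O(\epsilon))}$$
for non-exceptional frequencies and pairs. For the $O(N)$ exceptional pairs, use $\mathbb P(E_\theta\cap E_{\theta'})\le\mathbb P(E_\theta)$.

Apply the second moment inequality to the number of non-exceptional $\theta\in\Theta'$ for which $E_\theta$ occurs. Since $N\mathrm e^{-LD}\to\infty$, the variable $V=\max_{\Theta'}X_\theta$ satisfies
$$\mathbb P\big(V\ge\kappa(\Gamma'(s)-\epsilon)\big)\ge\mathrm e^{-C\epsilon L}\tag{8}$$
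for large $n$, with $C$ independent of $\epsilon$.

*Step 5: concentration.* Changing one $\delta_k$ changes $V$ by $O(1)$. Each increment of its Doob martingale is therefore $\delta_k-p$ times a bounded predictable factor. Hence $\mathbb E\,\mathrm e^{z(V-\mathbb EV)}\le\mathrm e^{CpNz^2}$ for $|z|\le1$, and
$$\mathbb P(|V-\mathbb EV|\ge\eta\kappa)\le2\mathrm e^{-c\eta^2L}\qquad(0<\eta\le1).$$
For $\epsilon$ small compared with $\eta^2$, (8) forces $\mathbb EV\ge\kappa(\Gamma'(s)-2\eta)$. Thus $V\ge\kappa(\Gamma'(s)-3\eta)$ w.h.p. Finally, let $s\uparrow s_F$, or $s\to\infty$ if $\beta=0$. In both cases $\Gamma'(s)\to\mathcal N(F)$. ∎

### C. The fluctuation matrix

Let $\mathbf Z=\mathscr H(\boldsymbol\xi)$. For a positive step function $g$ on $[0,1)$, put
$$\mathbf D_g=\operatorname{diag}(g(i/N)),\qquad\rho_g=\sup_{\|f\|_2\le1}\mathcal N\big((gf)*(gf)\big).$$

**Lemma 2.** *We have $\|\mathbf D_g\mathbf Z\mathbf D_g\|\le\rho_g\kappa+o_P(\kappa)$. For every fixed $l$, the $l$-th singular value of $\mathbf Z$ is $\rho\kappa+o_P(\kappa)$.*

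*Proof.* Extend $g$ by zero to $[0,2)$. Choose a real trigonometric polynomial $\tilde g$ of period 2, of some degree $d$, with
$$g<\tilde g\le\|g\|_\infty+1,\qquad\|\tilde g-g\|_2\le\epsilon.$$
Let $\mathbf C=[\xi_{(i+i')\bmod2N}]$, with $\xi_{2N-1}=0$, and $\mathbf G=\operatorname{diag}(\tilde g(i/N))$, both of size $2N$. Then $\|\mathbf D_g\mathbf Z\mathbf D_g\|\le\|\mathbf{GCG}\|$.

Let $\mathbf F$ be the unitary matrix with entries $(2N)^{-1/2}\mathrm e^{\mathrm j\pi ia/N}$. The matrix $\mathbf F^{\rm T}\mathbf{CF}$ is diagonal. Hence $\mathbf B=\mathbf F^{\rm T}\mathbf{GCGF}$ is symmetric and vanishes at cyclic distance more than $2d$ from its diagonal.

Let $\mathbf P_a$ project onto the cyclic window $\{a,\dots,a+K-1\}$. The matrix $K^{-1}\sum_a\mathbf P_a\mathbf B\mathbf P_a$ has norm at most $\max_a\|\mathbf P_a\mathbf B\mathbf P_a\|$, by Cauchy–Schwarz. Its $\nu$-th cyclic diagonal is that of $\mathbf B$ multiplied by $1-|\nu|/K$. It therefore differs from $\mathbf B$ by at most $2d(2d+1)\|\mathbf B\|/K$ in norm. For a large fixed $K$,
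$$(1-\epsilon)\|\mathbf B\|\le\max_a\|\mathbf P_a\mathbf B\mathbf P_a\| .$$

The norm of a complex symmetric matrix is the maximum of the real part of its quadratic form on unit vectors. Up to a factor $1-2\epsilon$, we may restrict this maximum to a fixed $\epsilon$-net of unit vectors $\mathbf z\in\mathbb C^K$. Put $f_{\mathbf z}(x)=2^{-1/2}\sum_{\nu=0}^{K-1}z_\nu\mathrm e^{\mathrm j\pi\nu x}$, a unit vector of $L^2[0,2]$. For large $N$, the quadratic form of the $a$-th block at $\mathbf z$ equals
$$\sum_k\xi_kF_{\mathbf z}(k/N)\,\mathrm e^{\mathrm j\pi ak/N},$$
where $F_{\mathbf z}$ is the periodic self-convolution of $\tilde gf_{\mathbf z}$.

Since $\|(\tilde g-g)f_{\mathbf z}\|_1\le\epsilon$, Young's inequality gives $\|F_{\mathbf z}-(gf_{\mathbf z})*(gf_{\mathbf z})\|_2\le C\epsilon$. Thus $\mathcal N(F_{\mathbf z})\le\rho_g+C\epsilon$. Applying Lemma 1 to the finitely many $F_{\mathbf z}$ proves the first claim. The case $g=1$ gives the upper bound in the second.

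For the lower bound, choose a unit $f\in C^1[0,1]$ with $\mathcal N(f*f)>\rho-\epsilon$. Put $\mathbf v_\theta=N^{-1/2}(f(i/N)\mathrm e^{\mathrm ji\theta})_i$. Then $\|\mathbf v_\theta\|\to1$ and $\operatorname{Re}\mathbf v_\theta^{\rm T}\mathbf Z\mathbf v_\theta=X_\theta+O(1)$, with $F=f*f$.

Fix $l$ disjoint closed arcs of positive length. By Lemma 1, w.h.p. each contains a frequency with $X_\theta\ge(\rho-\epsilon)\kappa$. For $\theta,\theta'$ in different arcs, summation by parts shows that $\mathbf v_\theta^{\rm H}\mathbf v_{\theta'}$ and all entries of $\mathbf v_\theta*\mathbf v_{\theta'}$ are $O(1/N)$. Hence $\mathbf v_\theta^{\rm T}\mathbf Z\mathbf v_{\theta'}=O(1)$.

The matrix $\mathbf V$ of the $l$ chosen vectors thus has norm $1+o(1)$, and the least singular value of $\mathbf V^{\rm T}\mathbf{ZV}$ is at least $(\rho-\epsilon)\kappa-O(1)$. ∎

**Lemma 3.** *Let $\mathbf v$ be a random unit vector with $|\mathbf v^{\rm T}\mathbf{Zv}|\ge\rho\kappa-o_P(\kappa)$. For fixed $t\in(0,1]$, the energy $S=\sum_{i<tN}|v_i|^2$ satisfies*
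$$t\Phi_-(t)-o_P(1)\le S\le t\Phi_+(t)+o_P(1).$$

*Proof.* Fix a small $\epsilon\ne0$ of either sign, and let $g=(1+\epsilon1_{[0,t)})^{-1/2}$. Then $\|\mathbf D_g^{-1}\mathbf v\|^2=1+\epsilon S$, so Lemma 2 gives
$$\rho\le\rho_g(1+\epsilon S)+o_P(1).$$
Moreover,
$$\rho_g=\sup_{f\ge0,\ \|f\|_2=1}\frac{\mathcal N(f*f)}{1+\epsilon\int_0^tf^2}.$$
Choose $f_\epsilon$ within $\epsilon^2$ of this supremum. Since $\mathcal N(f_\epsilon*f_\epsilon)\le\rho$,
$$\epsilon S\ge\epsilon\int_0^tf_\epsilon^2-C\epsilon^2-o_P(1).$$
As $\epsilon\to0$, the $f_\epsilon$ form a maximizing family for (2), so they approach $\mathcal M$ by Appendix A. Positive $\epsilon$ gives the lower bound, and negative $\epsilon$ gives the upper bound. ∎

### D. Proof of Theorem 1

We have $\mathscr H(\mathcal P_\Omega(\mathbf y))=p\mathscr H(\mathbf y)+\mathbf Z$. Let $\boldsymbol\Pi$ project onto the span of $\mathbf u_1,\dots,\mathbf u_r$, and put $\mathbf Q=\mathbf I-\boldsymbol\Pi$. For a deterministic unit vector $\mathbf v$, we have $\mathbb E\|\mathbf{Zv}\|^2\le CpN=o(\kappa^2)$. Since $r$ is fixed,
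$$\|\boldsymbol\Pi\mathbf Z\|=\|\mathbf Z\bar{\boldsymbol\Pi}\|=o_P(\kappa).\tag{9}$$
Thus $\mathbf Z$ is within $o_P(\kappa)$ of $\mathbf{QZ}\bar{\mathbf Q}$, whose row and column spaces are orthogonal to those of $\mathscr H(\mathbf y)$. Weyl's inequality and Lemma 2 give the singular values in (a) and (b).

Write $\mathbf u=\tilde{\mathbf u}_l$, so that $(p\mathscr H(\mathbf y)+\mathbf Z)\bar{\mathbf u}=\tilde\sigma_l\mathbf u$. Multiplying by $\mathbf u_\nu^{\rm H}$ and by $\mathbf Q$ gives
$$|\tilde\sigma_l-p\sigma_\nu|\,|\mathbf u_\nu^{\rm H}\mathbf u|\le\|\boldsymbol\Pi\mathbf Z\|,\qquad\tilde\sigma_l\mathbf{Qu}=\mathbf{QZ}\bar{\mathbf u}.\tag{10}$$

Suppose $l\le q$. The first relation gives $\mathbf u_\nu^{\rm H}\mathbf u=o_P(1)$ for $\nu>q$. The second gives $(\tilde\sigma_l-\|\mathbf Z\|)\|\mathbf{Qu}\|\le\|\mathbf Z\bar{\boldsymbol\Pi}\|$, so $\|\mathbf{Qu}\|=o_P(1)$. This proves (a).

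Suppose $l>q$. The first relation gives $\|\boldsymbol\Pi\mathbf u\|=o_P(1)$, which proves (b). By (9) and the second relation,
$$\mathbf u^{\rm H}\mathbf Z\bar{\mathbf u}=\tilde\sigma_l\|\mathbf{Qu}\|^2+o_P(\kappa)=\rho\kappa+o_P(\kappa).$$
So Lemma 3 applies to $\bar{\mathbf u}$.

The functions $t\Phi_\pm(t)$ are continuous on $[0,1]$ because $\mathcal M$ is compact. By monotonicity of partial sums, the bounds of Lemma 3 therefore hold for the first $w_k$ coordinates. All maximizers are symmetric, so the same bounds hold for the last $w_k$ coordinates.

Since $n/w_k\to2/t$, each index $q<l\le r$ contributes between $2\Phi_-(t)/r$ and $2\Phi_+(t)/r$ to $\tilde\mu_k$, up to $o_P(1)$. By (a), the indices $l\le q$ contribute $\mu_k^{(q)}+o_P(1)$. This proves (c). ∎

## References

[1] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

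[2] Y. Chen, S. Bhojanapalli, S. Sanghavi, and R. Ward, "Completing any low-rank matrix, provably," *J. Mach. Learn. Res.*, vol. 16, 2015.

[3] M. Bokaei, S. Razavikia, A. Amini, and S. Rini, "Two-snapshot DOA estimation via Hankel-structured matrix completion," arXiv:2202.10148, 2022.

[4] J.-F. Cai, T. Wang, and K. Wei, "Fast and provable algorithms for spectrally sparse signal reconstruction via low-rank Hankel matrix completion," *Appl. Comput. Harmon. Anal.*, vol. 46, 2019.

[5] M. Meckes, "On the spectral norm of a random Toeplitz matrix," *Electron. Commun. Probab.*, vol. 12, 2007.

[6] A. Sen and B. Virág, "The top eigenvalue of the random Toeplitz matrix and the sine kernel," *Ann. Probab.*, vol. 41, pp. 4050–4079, 2013.

[7] A. Garsia, E. Rodemich, and H. Rumsey, "On some extremal positive definite functions," *J. Math. Mech.*, vol. 18, 1969.

[8] A. Onatski and V. Kargin, preprint on the spectral norm of rectangular random Toeplitz and circulant matrices, 2025.

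[9] R. Salem and A. Zygmund, "Some properties of trigonometric series whose terms have random signs," *Acta Math.*, vol. 91, 1954.

[10] G. Halász, "On a result of Salem and Zygmund concerning random polynomials," *Studia Sci. Math. Hungar.*, vol. 8, 1973.

[11] P. Erdős and A. Rényi, "On a new law of large numbers," *J. Analyse Math.*, vol. 23, 1970.

[12] A. Frieze, "On the independence number of random graphs," *Discrete Math.*, vol. 81, 1990.

[13] A. Burchard, "Cases of equality in the Riesz rearrangement inequality," *Ann. of Math.*, vol. 143, 1996.
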